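\documentclass[a4paper,10pt]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Ann}{Ann}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\title{Trading Sensors for Time in Thermal Source Localization:\\ The Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many fixed sensors are needed to stably recover $s$ positive heat sources in $\R^n$, $n\geq 2$, when each sensor may be read repeatedly. Up to factors depending on $n$, the answer is $s^{1-1/n}$, that is, $\sqrt s$ in the plane. For almost every placement of that many sensors, total variation minimization recovers every configuration in a given bounded region exactly, with no separation condition. From noisy data, it returns the whole temperature field with an error proportional to the noise. A total of $O(s)$ readings suffices. Conversely, with $L$ sensors in any position, recording at all times, no method has a H\"older exponent larger than a constant times $L^{n/(n-1)}/s$.
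\end{abstract}

\section{Introduction}

Hot spots on a chip, leaks in a pipeline and releases of a pollutant all have to be located from a few local readings of a diffusing field. In such applications, installing a sensor is expensive, while reading an installed sensor once more is cheap. Since diffusion carries information from every source to every sensor, one expects that samples in time can replace samples in space. This paper determines how far the replacement can go before robustness to noise is lost.

\subsection{Previous Works and Literature Review}

The exchange of spatial for temporal samples was proposed by Lu and Vetterli \cite{LV} and developed into dynamical sampling \cite{ADK}. For point sources, Ranieri et al.\ \cite{RCLV} and Li, Osher and Tsai \cite{LOT} apply sparse recovery on a grid, while Murray-Bruce and Dragotti \cite{MD} use Prony's method.

Our starting point is the work of Flinth and Hashemi \cite{FH}, who minimize the total variation (TV) norm over measures on the plane. They prove approximate, or \emph{soft}, recovery of $s$ equally strong sources from one snapshot on a grid of order $s^2$ sensors. They ask whether a number of samples linear in $s$ can suffice, and they single out the number of sensors as a main practical constraint.

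In super-resolution, positivity is known to remove the need for separation in one dimension \cite{dCG,SRR}. The extensions to the plane \cite{EBT} and to $\R^n$ \cite{KR} use a tensor grid of $(2s+1)^n$ sensors.

Time traces at fixed sensors were recently studied by Jin and Zhou \cite{JZ}, for sources that stay switched on. They prove that any $ns+1$ sensors in affine general position determine $s$ positive sources, and that some such set of $ns$ sensors does not. Their results concern exact data, and leave open whether generic placements can do with fewer sensors. Yang and Deng \cite{YD} analyze the sensitivity to noise of a close pair of sources.

Sublinear counts are known for uniqueness in the related problem of discrete tomography. Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n} \cite{MPS} show that $O(\log s\log\log s)$ suitable X-rays determine $s$ points in the plane. Alpers \cite{Al} shows that any $(3+o(1))\sqrt s$ X-rays determine a lattice set of size $s$. These results assume unit weights and exact data, and they do not concern convex recovery.

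\subsection{Contributions}

First, we show that $O(s^{1-1/n})$ generic sensors suffice for the two convex programs of \cite{FH} (Theorem \ref{th:main}). Recovery from exact data is exact, however close the sources are. With noise of size $\epsilon$, the temperature is recovered everywhere with error $O(\epsilon)$. Up to a constant factor in the noise level, far fewer sensors than sources are thus as informative as an image of the entire field. The total number of samples can at the same time be kept at $O(s)$. This gives the linear count asked for in \cite{FH}, on a sample set different from the grid used there.

Secondly, we show that both counts are optimal (Theorem \ref{th:lower}). The bound on the number of sensors holds for every placement and every method. It persists if the sensors record continuously and if the error $O(\epsilon)$ is relaxed to $O(\epsilon^\theta)$ for any fixed $\theta>0$. To our knowledge, neither a sublinear upper bound nor such a lower bound was known for stable recovery.

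Several ingredients of the proof come from elsewhere. Shrinking a configuration to a point and counting the dimension of the possible limits is the method of Buczy\'nski et al.\ \cite{BJJM} for constructing $k$-regular maps. The first nonvanishing moment polynomial is used in \cite{AQ}, through its harmonicity, and in \cite{Al}, through its rank. The tangent space computation in Lemma \ref{lem:dim} is standard for catalecticant varieties \cite{IK}, and Lemma \ref{lem:one} is an argument about Chebyshev systems \cite{KS}. What we add is that positivity forces the limits to have low rank even when the competing measure is not sparse, and that their initial forms have only $O(s^{1-1/n})$ parameters.

\section{Problem Formulation and Theoretical Analysis}

\subsection{Problem Formulation}

Let $n\geq2$. For closed $B\subseteq\R^n$, let $\calM(B)$ be the space of finite signed Borel measures on $B$. We write $\mu=\mu^+-\mu^-$ for the Jordan decomposition and $\|\mu\|_{TV}=|\mu|(B)$. The solution of $\partial_tu=\Delta u$ on $\R^n$ with initial value $\mu$ is
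\[
u_\mu(x,t)=\int G(x-p,t)\,d\mu(p),\qquad G(x,t)=(4\pi t)^{-n/2}e^{-|x|^2/(4t)}.
\]
We fix a compact set $K\subset\R^n$ with nonempty interior. The ground truth belongs to the set $\Sigma_s$ of measures
\[
\mu_0=\sum_{i}c_i\delta_{p_i},\qquad p_i\in K,\quad c_i>0,\quad \sum_ic_i=1,
\]
with at most $s$ atoms. No lower bound on the amplitudes or on the distances between sources is assumed.

A finite sample set $\calS\subset\R^n\times(0,\infty)$ defines the measurement operator $M\mu=(u_\mu(x,t))_{(x,t)\in\calS}$. Its \emph{sensors} are the distinct positions $a_1,\dots,a_L$ occurring in $\calS$. We observe $b=M\mu_0+e$ with $\|e\|_2\leq\epsilon$. As in \cite{FH}, we solve, over all of $\calM(\R^n)$,
\begin{align}
&\min\|\mu\|_{TV}\quad\text{subject to}\quad M\mu=b \tag{$\calP_{TV}$}
\end{align}
if $e=0$, and in general, for a parameter $\rho\geq1$,
\begin{align}
&\min\|M\mu-b\|_2\quad\text{subject to}\quad\|\mu\|_{TV}\leq\rho. \tag{$\calP_{TV}^{\rho,e}$}
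\end{align}

\subsection{Theoretical Analysis}

We will describe the normalized reconstruction errors that can survive at late times, and then choose samples that see all of them. The proofs of the three lemmas in this section are in the appendix.

Put $N=n+1$. For $p,x\in\R^n$, define the vectors $y(p)=(p,|p|^2)$ and $\hat x=(2x,-1)$ in $\R^N$. Let $B\subset\R^n$ be compact, and let $T$ be so large that $y(B)/T\subseteq[-1,1]^N$. For $\nu\in\calM(B)$, set
\[
[\nu]_T=\sup_{\alpha\in\N_0^N}\Big|\int (y/T)^\alpha\,d\nu\Big|,\qquad
F_{\nu,T}(\xi)=\int e^{\xi\cdot y/T}\,d\nu,\quad \xi\in\R^N.
\]
Expanding $|x-p|^2$ and the exponential series gives
\begin{equation}\label{eq:lift}
u_\nu(x,t)=G(x,t)\,F_{\nu,T}\Big(\frac{T}{4t}\,\hat x\Big),\qquad |F_{\nu,T}(\xi)|\leq[\nu]_T\,e^{\|\xi\|_1}.
\end{equation}
A sensor at $a$ therefore samples $F_{\nu,T}$ along the line $\R\hat a$.

The \emph{rank} $\rk F$ of a polynomial $F$ is the dimension of the span of $F$ and all its partial derivatives. Let
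\[
\calF=\Big\{F\in\R[\xi_1,\dots,\xi_N]\setminus\{0\}\;:\;\rk F\leq 3^Ns,\quad(\partial_1^2+\dots+\partial_n^2)F=0\Big\}.
\]
An error $\mu-\mu_0$ with $\mu\geq0$ is nonnegative away from $s$ points. The first lemma says that all limits of such errors lie in $\calF$.

\begin{lem}\label{lem:limit}
Let $T_k\to\infty$, $\nu_k\in\calM(B)$ and $X_k\subseteq B$ with $1\leq|X_k|\leq s$. Suppose that $[\nu_k]_{T_k}=1$ and $\nu_k^-(B\setminus X_k)\leq1$. Then a subsequence of $F_{\nu_k,T_k}$ converges pointwise to an element of $\calF$.
\end{lem}

The set $\calF$ has $O(s)$ parameters. However, a polynomial vanishing on a line through the origin has a lowest homogeneous part that vanishes there too, and these parts have far fewer parameters. In degree $k$, the rank condition leaves $O(s/k)$ of them and the differential equation leaves $O(k^{n-1})$. The smaller of the two is $O(s^{1-1/n})$, which leads to the second lemma. From now on,
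\[
C_n=4(n+1)6^{n+1}.
\]

\begin{lem}\label{lem:generic}
Let $L\geq C_ns^{1-1/n}$. Almost every $(a_1,\dots,a_L)\in(\R^n)^L$ has the following property. If $Lm\geq C_ns$, then for almost every $\tau\in(0,\infty)^{L\times m}$, no element of $\calF$ vanishes at all the points $\xi_{lj}=\hat a_l/(4\tau_{lj})$.
\end{lem}

We call such sensors, and such $\tau$, \emph{admissible}. Together, the two lemmas yield a robust null space property.

\begin{prop}\label{prop:nsp}
Let the sensors and $\tau$ be admissible, and let $B$ be compact. There are $T_0$ and $C_0$ such that for all $T\geq T_0$, all $\nu\in\calM(B)$ and all $X\subseteq B$ with $1\leq|X|\leq s$,
\[
[\nu]_T\leq C_0\max_{l,j}\frac{|u_\nu(a_l,T\tau_{lj})|}{G(a_l,T\tau_{lj})}+\nu^-(B\setminus X).
\]
\end{prop}

\begin{proof}
By \eqref{eq:lift}, the quotients equal $|F_{\nu,T}(\xi_{lj})|$. If the claim fails, then for each large $k$ the inequality with $C_0=k$ is violated by some $T_k\geq k$, $\nu_k$ and $X_k$. Normalize so that $[\nu_k]_{T_k}=1$. Then $\nu_k^-(B\setminus X_k)<1$ and $|F_{\nu_k,T_k}(\xi_{lj})|<1/k$. Lemma \ref{lem:limit} gives an element of $\calF$ vanishing at all $\xi_{lj}$, a contradiction.
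\end{proof}

The last tool concerns a single sensor, with $r$ standing for the squared distance to it. It provides a dual certificate, and it lets us predict late readings from earlier ones.

\begin{lem}\label{lem:one}
Let $r_*>0$, let $\lambda_1,\dots,\lambda_{2s}\in(0,1/(2r_*)]$ be distinct, and let $r_1,\dots,r_s\in[0,r_*]$ be distinct nodes. For each $f\in C^\infty(\R)$, there is a unique linear combination $g_f$ of the functions $e^{-\lambda_jr}$ that has the same values and first derivatives as $f$ at the nodes. Let $\psi=1-g_1$, where $g_1$ belongs to the constant function $1$. Then:
\begin{enumerate}
\item[(i)] $0\leq\psi\leq1$ on $[0,\infty)$.
\item[(ii)] For each $\bar r\geq r_*$, we have $|f-g_f|\leq C\psi$ on $[0,\bar r]$, with $C$ independent of the nodes.
\item[(iii)] The coefficients of $g_f$ are bounded independently of the nodes.
\end{enumerate}
\end{lem}

We can now state and prove the recovery guarantee.

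\begin{theo}[Main Result]\label{th:main}
Let $L\geq C_ns^{1-1/n}$. For almost every placement $a_1,\dots,a_L\in\R^n$ of the sensors, the following holds. Put $r_*=\max_l\max_{p\in K}|a_l-p|^2$, and let $\calT\subset[r_*/2,\infty)$ be any set of $2s$ times. Let the sample set be one of
\begin{enumerate}
\item[(a)] $\calS=\{a_1,\dots,a_L\}\times\calT$;
\item[(b)] $\calS=(\{a_1\}\times\calT)\cup\{(a_l,T\tau_{lj}):l\leq L,\ j\leq m\}$, where $Lm\geq C_ns$, the array $\tau\in(0,\infty)^{L\times m}$ lies outside a null set, and $T$ is sufficiently large.
\end{enumerate}
Then every $\mu_0\in\Sigma_s$ is the unique solution of $(\calP_{TV})$ with $b=M\mu_0$.

Moreover, for each $t_0>0$ there is a constant $C$, depending only on $n,s,K,\calS$ and $t_0$, with the following property. For all $\mu_0\in\Sigma_s$, $\|e\|_2\leq\epsilon$ and $\rho\geq1$, every solution $\mu_*$ of $(\calP_{TV}^{\rho,e})$ satisfies, with $\delta=\epsilon+\rho-1$,
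\begin{align}
\sup_{x\in\R^n,\ t\geq t_0}|u_{\mu_*}(x,t)-u_{\mu_0}(x,t)|&\leq C\delta,\label{eq:field}\\
\min\{1,\dist(p_i,\supp\mu_*)\}&\leq(C\delta/c_i)^{1/(2s)}\quad\text{for every source }p_i.\label{eq:soft}
\end{align}
\end{theo}

\begin{proof}
Take admissible sensors and, in case (b), an admissible $\tau$. The letter $C$ denotes constants independent of $\mu_0,\mu_*,e,\epsilon$ and $\rho$. Since $\mu_0$ is feasible,
\begin{equation}\label{eq:feas}
\|M(\mu_*-\mu_0)\|_2\leq2\epsilon,\qquad\|\mu_*\|_{TV}\leq\rho.
\end{equation}
We use nothing else about $\mu_*$. Write $X=\supp\mu_0$.

\emph{Step 1: negative and distant mass.} Let $a_l$ be a sensor that is read at all times in $\calT$. Apply Lemma \ref{lem:one} with the exponents $1/(4t)$, $t\in\calT$, and with nodes that include all the numbers $|a_l-p_i|^2$. Put $\psi_l(p)=\psi(|a_l-p|^2)$ and $v_l=1-\psi_l$. The function $v_l$ takes values in $[0,1]$ and equals $1$ on $X$. It is a combination of the $G(a_l-\cdot,t)$, $t\in\calT$, with bounded coefficients. By \eqref{eq:feas}, $\int v_l\,d\mu_*\geq1-C\epsilon$, and so
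\[
\int\psi_l\,d\mu_*^++\|\mu_*^-\|_{TV}\leq\|\mu_*\|_{TV}-\int v_l\,d\mu_*\leq C\delta.
\]
In particular,
\begin{equation}\label{eq:cert}
\int\psi_l\,d|\mu_*|\leq C\delta,\qquad\|\mu_*^-\|_{TV}\leq C\delta.
\end{equation}
This applies to $l=1$ in both cases. As the coefficients are bounded, $v_1\leq1/2$ outside a closed ball $B\supseteq K$ that depends only on $K$, the sensors and $\calT$. Hence $|\mu_*|(\R^n\setminus B)\leq C\delta$. The measure $\nu=\mu_*|_B-\mu_0\in\calM(B)$ therefore satisfies
\begin{equation}\label{eq:nu}
\|M\nu\|_2\leq C\delta,\qquad\nu^-(B\setminus X)\leq C\delta.
\end{equation}

\emph{Step 2: moments.} In case (a), choose any $m$ with $Lm\geq C_ns$ and any admissible $\tau$. In both cases, let $T\geq T_0$ be fixed, with $T_0$ from Proposition \ref{prop:nsp}. We claim that $|u_\nu(a_l,t)|\leq C\delta$ for $t=T\tau_{lj}$. In case (b), this is contained in \eqref{eq:nu}. In case (a), apply Lemma \ref{lem:one}(ii) to $f(r)=(4\pi t)^{-n/2}e^{-r/(4t)}$, with $\bar r\geq\max_{p\in B}|a_l-p|^2$. Since $\psi_l$ vanishes on $X$,
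\[
|u_\nu(a_l,t)|\leq\Big|\int g_f(|a_l-p|^2)\,d\nu(p)\Big|+C\int\psi_l\,d|\mu_*|\leq C\delta,
\]
by Lemma \ref{lem:one}(iii), \eqref{eq:cert} and \eqref{eq:nu}. Proposition \ref{prop:nsp} now gives $[\nu]_T\leq C\delta$.

\emph{Step 3: the field.} We have $T\|\hat x\|_1-|x|^2\leq nT^2+T$ for all $x$. For $t\geq t_0$, \eqref{eq:lift} thus yields
\[
|u_\nu(x,t)|\leq(4\pi t_0)^{-n/2}e^{(nT^2+T)/(4t_0)}\,[\nu]_T\leq C\delta.
\]
The part of $\mu_*$ outside $B$ contributes at most $C\delta$ as well, which proves \eqref{eq:field}. A solution of $(\calP_{TV})$ satisfies \eqref{eq:feas} with $\epsilon=0$ and $\rho=1$, as does any feasible measure of norm at most $1$. For such a measure, $u_{\mu_*}(\cdot,t_0)=u_{\mu_0}(\cdot,t_0)$, and the Fourier transform gives $\mu_*=\mu_0$.

\emph{Step 4: the positions.} Let $h$ be the left side of \eqref{eq:soft}, and assume $h>0$. The polynomial
\[
P(p)=\Big(1-\frac{|p-p_i|^2}{h^2}\Big)\prod_{j:\,|p_j-p_i|>h}\Big(1-\frac{(p-p_i)\cdot(p_j-p_i)}{|p_j-p_i|^2}\Big)^2
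\]
has degree at most $2s$ and coefficients bounded by $Ch^{-2s}$. It equals $1$ at $p_i$, is nonnegative on $X$, and is nonpositive on $\supp\mu_*$. Since $|\int p^\beta\,d\nu|\leq T^{|\beta|}[\nu]_T$,
\[
c_i\leq\int P\,d\mu_0=\int_BP\,d\mu_*-\int P\,d\nu\leq Ch^{-2s}\big(\|\mu_*^-\|_{TV}+[\nu]_T\big)\leq Ch^{-2s}\delta.\qedhere
\]
\end{proof}

\begin{rem}
With $L=\lceil C_ns^{1-1/n}\rceil$ and $m=\lceil s^{1/n}\rceil$, the set in (b) has $O(s)$ samples. If the programs are restricted to $\calM(K)$, the readings $\{a_1\}\times\calT$ can be dropped, so that each sensor is read only $\lceil s^{1/n}\rceil$ times. Indeed, with $B=K$ we have
\[
2\nu^-(K\setminus X)\leq2\|\mu_*^-\|_{TV}=\|\mu_*\|_{TV}-1-\nu(K)\leq\rho-1+[\nu]_T.
\]
Proposition \ref{prop:nsp} then bounds $[\nu]_T$, and hence $\|\mu_*^-\|_{TV}$, by $C\delta$. Steps 3 and 4 are unchanged.
\end{rem}

\begin{rem}
The constant $C$ and the time $T_0$ are uniform over $\Sigma_s$, also as sources merge or fade. They come from a compactness argument, however, and we have no bound on their growth with $s$. The late time $T$ is needed as a sampling time only in (b).
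\end{rem}

\subsection{Optimality}

The set $\Sigma_s$ contains a continuous injective family with $(n+1)s-1$ real parameters. By invariance of domain, exact recovery requires $|\calS|\geq(n+1)s-1$. The number of samples in (b) thus has the optimal order.

We turn to the sensors. Suppose that some method recovers $u_{\mu_0}(\cdot,t_0)$ with uniform error $O(\epsilon^\theta)$ for all $\mu_0\in\Sigma_s$. The vector $M\mu$ is both exact data for $\mu$ and noisy data for $\mu'$, so inequality \eqref{eq:holder} below must hold.

\begin{theo}\label{th:lower}
Let $s\geq2$ and $t_0,\theta>0$, and let $a_1,\dots,a_L\in\R^n$ be arbitrary. Suppose that for some $C$ and all $\mu,\mu'\in\Sigma_s$,
\begin{equation}\label{eq:holder}
\sup_{x\in\R^n}|u_{\mu-\mu'}(x,t_0)|\leq C\Big(\max_l\,\sup_{t>0}|u_{\mu-\mu'}(a_l,t)|\Big)^\theta.
\end{equation}
Then
\[
\theta\leq\frac{LD}{s-1},\qquad\text{where }D=\big\lceil(n!\,L)^{1/(n-1)}\big\rceil.
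\]
Hence $L\geq c_n(\theta s)^{1-1/n}$ for some $c_n>0$. In the plane, $L\geq\sqrt{\theta(s-1)/2}$.
\end{theo}

\begin{proof}
We construct a multipole of order at most $D$ that no sensor sees, and then imitate it with few point sources. Choose an interior point of $K$ that is not a sensor, and translate it to the origin. Put $f_l(p)=|p-a_l|^2-|a_l|^2$, so that $f_l(0)=0$.

The polynomials of degree at most $D$ form a space of dimension
\[
\binom{D+n}{n}>1+\frac{D^n}{n!}\geq1+LD.
\]
So there is a nonzero functional $\Lambda f=\sum_{|\beta|\leq D}\gamma_\beta\,\partial^\beta f(0)$ that annihilates $1$ and all $f_l^j$ with $1\leq j\leq D$. It also annihilates the higher powers, which vanish to order greater than $D$. The function $x\mapsto\Lambda G(x-\cdot,t_0)$ is a Gaussian times a nonzero polynomial. We may thus fix $x_0$ and rescale $\Lambda$ so that $\Lambda g=1$ for $g=G(x_0-\cdot,t_0)$.

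Let $k=\lfloor(s-2)/L\rfloor$ and $D'=\max\{D,2k\}$. For $|\beta|\leq D$, choose a finitely supported signed measure $\omega^\beta$ that represents $f\mapsto\partial^\beta f(0)$ on polynomials of degree at most $D'$. For small $h>0$, define the measure $\omega_h$ by
\[
\int f\,d\omega_h=\sum_\beta\gamma_\beta h^{-|\beta|}\int f(hq)\,d\omega^\beta(q).
\]
It is supported in $K$ within distance $O(h)$ of the origin, has norm $O(h^{-D})$, and agrees with $\Lambda$ up to degree $D'$. It therefore annihilates $1$ and the $f_l^j$ with $j\leq k$. By Taylor's formula, $\int g\,d\omega_h=1+O(h)$.

Consider the measures on $\supp\omega_h$ that have the same integrals as $\omega_h$ against the $Lk+2\leq s$ functions $1$, $g$ and $f_l^j$, $1\leq j\leq k$. Minimizing the TV norm among them is a linear program, and a basic optimal solution $\nu_h$ has at most $s$ atoms. Its positive and negative parts have the same mass $w_h$, and $0<w_h=O(h^{-D})$. So $\mu=\nu_h^+/w_h$ and $\mu'=\nu_h^-/w_h$ belong to $\Sigma_s$, and for some $c>0$,
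\[
u_{\mu-\mu'}(x_0,t_0)=(1+O(h))/w_h\geq c\,h^D.
\]

On the other hand, $G(a_l-p,t)=\phi_{l,t}(f_l(p))$ with $\phi_{l,t}(r)=(4\pi t)^{-n/2}e^{-(|a_l|^2+r)/(4t)}$. As $a_l\neq0$, the derivative $\phi_{l,t}^{(k+1)}(r)$ is bounded uniformly for $t>0$ and $|r|\leq|a_l|^2/2$. The measure $\mu-\mu'$ annihilates all polynomials of degree at most $k$ in $f_l$, and $f_l=O(h)$ on its support. Taylor's formula gives
\[
\sup_{t>0}|u_{\mu-\mu'}(a_l,t)|=O(h^{k+1}).
\]
Letting $h\to0$ in \eqref{eq:holder}, we obtain $D\geq\theta(k+1)\geq\theta(s-1)/L$.
\end{proof}

\section{Conclusion}

Stable recovery of the temperature field of $s$ positive sources in a homogeneous medium $\R^n$ takes on the order of $s^{1-1/n}$ sensors and $s$ samples. TV minimization attains both orders at once. A single snapshot needs on the order of $s$ sensors, so sampling in time saves exactly a factor of order $s^{1/n}$.

Two questions remain open here. One is to bound the stability constant effectively in terms of $s$. The other is whether the exponent $L^{n/(n-1)}/s$ of Theorem \ref{th:lower} is attained, up to a constant, when $L$ is a smaller power of $s$.

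\section{Appendix}

We first count the parameters of polynomials of low rank, and then prove the three lemmas of Section 2.

\subsection{Polynomials of Low Rank}

Fix a monomial order on $\R[z]=\R[z_1,\dots,z_N]$. For an ideal $I$, let $E(I)\subseteq\N_0^N$ be the set of exponents that are not leading exponents of elements of $I$. This set is closed under decreasing coordinates, and its monomials form a basis of $\R[z]/I$ \cite[Ch.~5, \S3]{CLO}.

\begin{lem}\label{lem:count}
Let $I$ have finite codimension. Then $|E(I^j)|\leq j^N|E(I)|$ for $j\geq1$. Moreover, $E(I)$ has at most $N|E(I)|/(k+N)$ elements of degree $k$.
\end{lem}

\begin{proof}
If the coordinatewise integer part $\beta=\lfloor\alpha/j\rfloor$ is the leading exponent of $g\in I$, then $\alpha$ is that of $z^{\alpha-j\beta}g^j\in I^j$. So $\alpha\mapsto\lfloor\alpha/j\rfloor$ maps $E(I^j)$ to $E(I)$, with fibers of size at most $j^N$.

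Let $b_j$ count the elements of $E(I)$ of degree $j$, with $b_{-1}=0$. Send each pair $(\alpha,i)$ with $\alpha\in E(I)$, $|\alpha|=j$ and $\alpha_i\geq1$ to $(\beta,i)$, where $\beta=\alpha-e_i\in E(I)$. This map is injective, and summing the weights $\alpha_i=\beta_i+1$ gives $jb_j\leq(j-1+N)b_{j-1}$. Equivalently,
\[
(j+N)b_j-(j-1+N)b_{j-1}\leq Nb_j.
\]
Summing over $0\leq j\leq k$ proves the second claim.
\end{proof}

We use the following facts on semialgebraic sets \cite[Ch.~2 and \S9.3]{BCR}. Such a set is a finite union of smooth submanifolds, and its dimension is the largest of their dimensions. Its projections are semialgebraic and of no larger dimension. If a projection has an image of dimension at most $q$ and fibers of dimension at most $q'$, the set has dimension at most $q+q'$.

For a polynomial $F$, the ideal $\Ann F=\{g\in\R[z]:g(\partial)F=0\}$ has codimension $\rk F$, and $\deg F<\rk F$. For polynomials of bounded degree, $\rk F$ is the rank of a matrix depending linearly on $F$. The polynomials of rank at most $R$ thus form a closed semialgebraic subset of a finite-dimensional space.

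\begin{lem}\label{lem:dim}
The set of polynomials in $N$ variables of rank at most $R$ has dimension at most $2^NR$. The subset of those homogeneous of degree $k$ has dimension at most $N2^NR/(k+N)$.
\end{lem}

\begin{proof}
Decompose either set into finitely many smooth manifolds, on each of which the rank is constant. Let $F_\sigma$ be a smooth curve in one of them, with $F_0=F$ and velocity $\dot F$ at $\sigma=0$. Put $I=\Ann F$ and take $g,g'\in I$.

On polynomials $q$ of degree at most $\max\{R,\deg g\}$, the maps $q\mapsto q(\partial)F_\sigma$ have constant rank. Their kernels therefore vary smoothly, and there is a smooth curve $g_\sigma$ with $g_0=g$ and $g_\sigma(\partial)F_\sigma=0$. Differentiation gives $g(\partial)\dot F=-\dot g(\partial)F$. Applying $g'(\partial)$ gives $(g'g)(\partial)\dot F=0$.

Hence the functional $q\mapsto q(\partial)\dot F(0)$ vanishes on $I^2$. A tangent vector $\dot F$ is thus determined by its coefficients with exponents in $E(I^2)$. In the homogeneous case, only those of degree $k$ can be nonzero. Both bounds now follow from Lemma \ref{lem:count}, with its second claim applied to $I^2$.
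\end{proof}

\subsection{Results Needed for the Proof of the Main Result}

\subsubsection{Proof of Lemma \ref{lem:limit}}

Transport $\nu_k$ and $X_k$ to $\R^N$ by the injective map $p\mapsto z=y(p)/T_k$, keeping their names. They now lie in cubes $Q_k=[-\eta_k,\eta_k]^N$ with $1\geq\eta_k\to0$. Let $|f|_1$ be the sum of the absolute values of the coefficients of $f\in\R[z]$. All moments of $\nu_k$ are bounded by $1$, so $|\int f\,d\nu_k|\leq|f|_1$. After passing to a subsequence, $\Lambda f=\lim\int f\,d\nu_k$ exists for every $f$. By dominated convergence, $F_{\nu_k,T_k}$ tends pointwise to a function $F$ with
\begin{equation}\label{eq:series}
g(\partial)F(\xi)=\sum_\alpha\Lambda(gz^\alpha)\frac{\xi^\alpha}{\alpha!},\qquad g\in\R[z].
\end{equation}

Positivity enters as follows. If $g$ vanishes on $X_k$, then
\[
\int g^2\,d|\nu_k|=\int g^2\,d\nu_k+2\int g^2\,d\nu_k^-\leq3|g|_1^2.
\]
If $g$ and $g'$ both vanish on $X_k$, the Cauchy--Schwarz inequality gives, for every polynomial $f$,
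\begin{equation}\label{eq:triple}
\Big|\int fgg'\,d\nu_k\Big|\leq3\,|g|_1|g'|_1\max_{Q_k}|f|.
\end{equation}

\emph{$F$ is a nonzero polynomial.} Fix a coordinate $i$, and let $q_k=z_i^{s-|X_k|}\prod_{x\in X_k}(z_i-x_i)$. It vanishes on $X_k$, and $|q_k-z_i^s|_1\to0$. If $\alpha_i>2s$, then $f=z^\alpha/z_i^{2s}$ is a nonconstant monomial, and \eqref{eq:triple} gives
\[
\Big|\int z^\alpha\,d\nu_k\Big|\leq3\eta_k|q_k|_1^2+|q_k^2-z_i^{2s}|_1.
\]
The right side tends to zero and does not depend on $\alpha$. So $\Lambda z^\alpha=0$ outside the finite box $\{0,\dots,2s\}^N$. For large $k$, the supremum $[\nu_k]_{T_k}=1$ is attained inside the box, and hence $|\Lambda z^\alpha|=1$ for some $\alpha$.

\emph{$F$ satisfies the differential equation.} On the support of $\nu_k$, we have $z_1^2+\dots+z_n^2=z_N/T_k$. Thus $\Lambda$ annihilates every multiple of $z_1^2+\dots+z_n^2$, and \eqref{eq:series} applies.

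\emph{$F$ has low rank.} For each $j$, the polynomials of degree at most $j$ vanishing on $X_k$ form a subspace of codimension at most $s$. Along a diagonal subsequence, these subspaces converge in a Grassmannian to a subspace $I_j$, for every $j$. We have $I_j\subseteq I_{j+1}$ and $z_iI_j\subseteq I_{j+1}$, so $I=\bigcup_jI_j$ is an ideal. Any $s+1$ polynomials are linearly dependent modulo some $I_j$, so $I$ has codimension at most $s$.

Each element of $I$ is a $|\cdot|_1$-limit of polynomials vanishing on $X_k$. In particular, it vanishes at $0$, because $\emptyset\neq X_k\subseteq Q_k$. Given $f,g,g'\in I$, apply \eqref{eq:triple} to $f$ and to such approximations of $g$ and $g'$. Since $\max_{Q_k}|f|\to0$, we get $\Lambda(fgg')=0$. By \eqref{eq:series}, $I^3\subseteq\Ann F$, and Lemma \ref{lem:count} gives $\rk F\leq3^Ns$. \hfill$\blacksquare$

\subsubsection{Proof of Lemma \ref{lem:generic}}

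Put $A=N6^N$, so that $C_n=4A$. Let $\calF_k$ consist of the elements of $\calF$ that are homogeneous of degree $k$. It is empty for $k\geq3^Ns$. By Lemma \ref{lem:dim},
\[
\dim\calF\leq6^Ns,\qquad\dim\calF_k\leq\frac{As}{k+1}.
\]
The equation $\partial_1^2H=-(\partial_2^2+\dots+\partial_n^2)H$ determines $H\in\calF_k$ from its coefficients with $\alpha_1\in\{0,1\}$. Hence also $\dim\calF_k\leq2(k+1)^{n-1}$. Using this bound when $k+1\leq(As)^{1/n}$ and the previous one otherwise, we find for all $k$ that
\[
\dim\calF_k\leq W:=\lfloor2(As)^{1-1/n}\rfloor\leq L/2.
\]

\emph{The sensors.} For $H\in\calF_k$, homogeneity shows that $a\mapsto H(\hat a)$ is a nonzero polynomial on $\R^n$. Its zero set has dimension at most $n-1$. The set
\[
\{(H,a_1,\dots,a_{W+1}):H\in\calF_k,\ H(\hat a_1)=\dots=H(\hat a_{W+1})=0\}
\]
therefore has dimension at most $W+(W+1)(n-1)<(W+1)n$. Its projection to $(\R^n)^{W+1}$ is a null set. Taking the union over $k$ and over the subsets of $W+1$ sensors, we see that for almost every placement, no homogeneous element of $\calF$ vanishes at more than $W$ of the points $\hat a_l$. Fix such a placement.

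Let $F\in\calF$, and let $H$ be its nonzero homogeneous part of lowest degree $k$. Then $H=\lim_{\eta\to0}\eta^{-k}F(\eta\,\cdot)$. The rank bound and the differential equation are preserved by this scaling and by the limit, so $H\in\calF_k$. If $F$ vanishes on $\R\hat a_l$, then $H(\hat a_l)=0$. Consequently, $F$ has only finitely many zeros on each of at least $L-W\geq L/2$ of the lines $\R\hat a_l$.

\emph{The times.} Consider the semialgebraic set of pairs $(F,\tau)\in\calF\times(0,\infty)^{L\times m}$ such that $F(\hat a_l/(4\tau_{lj}))=0$ for all $l,j$. For fixed $F$, at least $Lm/2$ of the coordinates $\tau_{lj}$ are confined to finite sets. The set thus has dimension at most $6^Ns+Lm/2<Lm$, and its projection to the $\tau$-coordinates is a null set. \hfill$\blacksquare$

\subsubsection{Proof of Lemma \ref{lem:one}}

We count zeros with multiplicity. Define $D_jf=f+f'/\lambda_j=\lambda_j^{-1}e^{-\lambda_jr}(e^{\lambda_jr}f)'$ and $\mathcal D=D_{2s}\cdots D_1$. By Rolle's theorem, each $D_j$ lowers the number of zeros in an interval by at most one.

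Let $V$ be the span of the $e^{-\lambda_jr}$. Applying all but a suitable one of the $D_j$ to a nonzero element of $V$ leaves a nonzero multiple of an exponential. Such an element therefore has at most $2s-1$ real zeros. This proves that $g_f$ exists and is unique.

(i) We have $\mathcal D\psi=1$. So $\psi$ has at most $2s$ zeros, and these are the double zeros at the nodes. As $\psi(r)\to1$ for $r\to\infty$, it follows that $\psi>0$ away from the nodes. The nonzero function $\psi'\in V$ has all its $2s-1$ zeros in $[\min_ir_i,\max_ir_i]$. Hence $\psi$ increases from $0$ to $1$ on $[\max_ir_i,\infty)$.

To bound $\psi$ on $[0,r_*]$, put $\varphi_0=\psi$ and $\varphi_j=D_j\varphi_{j-1}$. For $1\leq j\leq2s$, the function $\varphi_{j-1}$ has a zero $\zeta\in[0,r_*]$, so
\[
\varphi_{j-1}(r)=\lambda_j\int_\zeta^re^{\lambda_j(w-r)}\varphi_j(w)\,dw.
\]
Since $\lambda_jr_*e^{\lambda_jr_*}\leq\sqrt e/2<1$, we get $\max_{[0,r_*]}|\varphi_{j-1}|\leq\max_{[0,r_*]}|\varphi_j|$. As $\varphi_{2s}=1$, this proves (i).

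(ii) At a node, both sides vanish. For any other $r\in[0,\bar r]$, put $\kappa=(f-g_f)(r)/\psi(r)$. The function $f-g_f-\kappa\psi$ has at least $2s+1$ zeros in $[0,\bar r]$. Its image $\mathcal Df-\kappa$ under $\mathcal D$ thus has a zero there, and $|\kappa|\leq\max_{[0,\bar r]}|\mathcal Df|$.

(iii) By (i) and (ii), $g_f$ is bounded on $[0,r_*]$ independently of the nodes. All norms on the finite-dimensional space $V$ are equivalent, so its coefficients are bounded as well. \hfill$\blacksquare$

\end{document}
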